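# Convergence of the retuned alternating proximal gradient algorithm for all data and initial points needs quadratically many measurements under restricted isometry

Claude

*Autonomous unpublished manuscript*

**Abstract** Wu, Peng and Zhang proved whole sequence convergence of an alternating proximal gradient (APG) algorithm for a Capped-$\ell_1$ model with fixed penalty parameters. Their experiments retune the parameters at every step, using sparsity levels of $s_1$ entries and $s_2$ groups of size $d$. We study how far convergence extends to the retuned algorithm for least squares with $p$ measurements and fixed step sizes in $(0,1)$, with thresholds taken from the gradient step. Suppose that each of the two parts has at least $2p$ unknowns. Firstly, on every design with a sufficiently small restricted isometry constant, the algorithm has attracting two-cycles for an open set of data unless $p\gtrsim s_1^2+ds_2^2$. Secondly, for Gaussian designs in the restricted isometry regime, such cycles exist with probability at least $0.99$ unless $p\gtrsim s_1^2+ds_2^2+ds_2\sqrt{s_1}$. Finally, we prove a convergence theorem for all data and initial points, which shows that both bounds are sharp up to one logarithmic factor.

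**Keywords** Partial sparse and partial group sparse optimization; adaptive thresholding; whole sequence convergence; measurement lower bound; periodic orbit

**MSC(2010)** 90C26 · 94A12

## 1 Introduction

Many signals have one part with few nonzero entries and another with few nonzero groups. Wu, Peng and Zhang [13] proposed to recover them through a Capped-$\ell_1$ relaxation. For the least squares loss it reads

$$\min_{\mathbf x,\mathbf y}\ \frac12\|A\mathbf x+B\mathbf y-\mathbf c\|^2+\lambda_1\sum_{i=1}^n\min\Big\{1,\frac{|x_i|}{\alpha_1}\Big\}+\lambda_2\sum_{j=1}^J\min\Big\{1,\frac{\|\mathbf y_{(j)}\|}{\alpha_2}\Big\},\tag{1.1}$$

where $A\in\mathbb R^{p\times n}$, $B\in\mathbb R^{p\times m}$, and $\mathbf y$ has $J$ groups of size $d$.

Under Lipschitz, coercivity and Kurdyka–Łojasiewicz assumptions, their APG algorithm converges from every initial point [13, Theorem 5.8]. As in [2], the proof rests on the decrease of one fixed objective. The experiments in [13, Section 6] instead reset $\lambda_\nu$ and $\alpha_\nu$ at every step, using order statistics determined by sparsity levels $s_1,s_2$. It is natural to ask when the convergence theorem extends to this retuned algorithm.

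For a single part, such rules are known as adaptively iterative thresholding. Blumensath and Davies [1] analysed the hard rule under restricted isometry. Maleki [8] and Zeng, Lin and Xu [14] proved noiseless recovery for further rules under coherence conditions. Wang et al. [11] allowed noise and proved linear convergence up to an error bound, which leaves open whether the sequence has a limit. For rules that shrink, these works require coherence $O(1/s)$ or a restricted isometry constant $O(1/\sqrt s)$ at sparsity $s$. The reference [14] observes that the Welch bound [12] confines its sufficient condition to $s=O(\sqrt p)$. Liu and Barber [7] gave upper and lower bounds on the objective value reached, the lower bounds by specially constructed losses. Chen et al. [4] studied entrywise estimation error under an $\ell_\infty$ form of restricted isometry. We know of no earlier lower bound on the number of measurements needed for convergence of these iterations.

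In this paper, we show that the quadratic barrier belongs to the algorithm itself. For fixed step sizes in $(0,1)$ and $n,m\ge2p$, we prove the following.

(i) Every design with a sufficiently small restricted isometry constant has attracting two-cycles when $p\lesssim s_1^2+ds_2^2$ (Theorem 4.1).

(ii) A Gaussian design in the restricted isometry regime has them, with probability at least $0.99$, when $p\lesssim M$ (Theorem 4.3), where
$$M:=s_1^2+ds_2^2+ds_2\sqrt{s_1}.$$

(iii) Up to a factor $\log(n+m)$, block diagonal Gaussian designs attain the first bound and Gaussian designs attain the second (Corollary 5.3).

The third term of $M$ comes from feedback between the two thresholds, so it is particular to the mixed model. The cycles occur for open sets of data and initial points that depend on the design. We make no claim about random data or the particular initial point $\mathbf 0$.

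Section 2 states the algorithm. Section 3 gives a criterion for attracting two-cycles, and Section 4 derives the lower bounds from it. Section 5 proves convergence, and Section 6 concludes.

## 2 Notations and preliminaries

**Notations:** We regard the entries of $\mathbf x$ as groups of size one. Part $1$ has $(D_1,n_1,d_1)=(A,n,1)$ and part $2$ has $(D_2,n_2,d_2)=(B,m,d)$. Let $D=[A,B]$ and $\mathbf z=(\mathbf x,\mathbf y)$. The columns of a group $g$ form $D_{(g)}$, and those of a set $U$ of groups form $D_U$. We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|\cdot\|_\infty$ for the largest group norm.

Let $1\le s_\nu<n_\nu/d_\nu$. Throughout, $t_\nu\in(0,1)$ and $\theta_\nu>1/2$ are fixed, and
$$\rho_\nu:=1-t_\nu,\qquad\kappa_\nu:=\theta_\nu+\tfrac12 .$$
Constants, including those in $O(\cdot)$, $\lesssim$ and $\gtrsim$, depend only on $t_1,t_2,\theta_1,\theta_2$.

For a vector $\mathbf v$ of part $\nu$, let $\tau$ be its $(s_\nu+1)$-th largest group norm. With $\alpha_\nu=\theta_\nu\tau$ and $\lambda_\nu=\tau\alpha_\nu/t_\nu$, the proximal formulas [13, (5.6), (5.9)] become

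$$[T_\nu(\mathbf v)]_{(g)}=\begin{cases}\big(1-\tau/\|\mathbf v_{(g)}\|\big)_+\mathbf v_{(g)},&\|\mathbf v_{(g)}\|\le\kappa_\nu\tau\quad\text{(soft branch)},\\ \mathbf v_{(g)},&\|\mathbf v_{(g)}\|\ge\kappa_\nu\tau\quad\text{(hard branch)}.\end{cases}$$

Either branch may be used at equality, and zero groups are mapped to zero.

**Algorithm 1** (retuned APG algorithm). Given $(\mathbf x^0,\mathbf y^0)$, repeat
$$\begin{aligned}\mathbf x^{k+1}&\in T_1\big(\mathbf x^k-t_1A^\top(A\mathbf x^k+B\mathbf y^k-\mathbf c)\big),\\ \mathbf y^{k+1}&\in T_2\big(\mathbf y^k-t_2B^\top(A\mathbf x^{k+1}+B\mathbf y^k-\mathbf c)\big).\end{aligned}$$

**Remark 2.1** The values in [13] are $(t_1,t_2)=(0.7,0.9)$ and $(\theta_1,\theta_2)=(1.2,1.8)$. The rule is printed there with order statistics of the iterate. We use those of the gradient step, as in [11,14]. The printed version gives $\alpha_\nu=0$ at the initial point $\mathbf 0$. Moreover, its thresholds in part 1 satisfy $\tau^{k+1}\notin(0.7\tau^k,1.7\tau^k)$, so they never have a positive limit.

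**Definition 2.2** For $K\in\mathbb N$, let $\delta_K$ be the maximum of $\|D_U^\top D_U-I\|$ over all $U$ with at most $Ks_\nu$ groups in part $\nu$, $\nu=1,2$.

**Definition 2.3** Algorithm 1 *cycles robustly* on $D$ if, for every $\mathbf c$ in a nonempty open set, it has an orbit of minimal period two that attracts a neighbourhood of itself in $\mathbb R^{n+m}$.

A matrix with $p$ rows is called *Gaussian* if its entries are independent $N(0,1/p)$ variables.

**Lemma 2.4** [10, Corollary 5.35] *With probability at least $1-2e^{-u^2/2}$, all singular values of a $p\times k$ Gaussian matrix lie within $(\sqrt k+u)/\sqrt p$ of $1$.*

Fix $R>1$ with $R\max\{\rho_1,\rho_2\}<1$. For a vector function $\phi$ analytic on $|w|\le R$, let $\|\phi\|_\circ^2$ be the mean of $\|\phi(w)\|^2$ over $|w|=R$. Cauchy's formula gives
$$\max_{|w|\le1}\|\phi(w)\|=O(\|\phi\|_\circ).\tag{2.1}$$

## 3 Fixed points and two-cycles of Algorithm 1

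In this section, we build a fixed point at which two inactive groups tie for the threshold. We then perturb the data so that these groups set the threshold in turn. The first lemma is a two-part form of the standard dual certificate argument [3,6].

**Lemma 3.1** *Suppose $\delta_5\le1/6$, and let $U$ have at most $3s_\nu$ groups in part $\nu$, $\nu=1,2$. Let $\boldsymbol\xi$ be indexed by $U$, with $\|\boldsymbol\xi_{(g)}\|\le s_\nu^{-1/2}$ in part $\nu$. Then there is $\mathbf r$ such that $D_U^\top\mathbf r=\boldsymbol\xi$ and $\|D_{(g)}^\top\mathbf r\|\le\frac12s_\nu^{-1/2}$ for all $g\notin U$ in part $\nu$.*

*Proof* Let $N(\mathbf z)$ be the sum of $s_\nu^{-1/2}\|\mathbf z_{(g)}\|$ over $g\notin U$, where $\nu$ is the part of $g$. Take $\mathbf z\in\ker D$. In each part, sort the groups outside $U$ by decreasing norm and cut them into consecutive sets of $s_\nu$ groups, the last possibly smaller. Add the first set of each part to $U$ to obtain $U'$. The remaining sets $W$ satisfy $\sum_W\|\mathbf z_W\|\le N(\mathbf z)$. Hence
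$$(1-\delta_5)\|\mathbf z_{U'}\|^2\le-\sum_W\langle D_{U'}\mathbf z_{U'},D_W\mathbf z_W\rangle\le\delta_5\|\mathbf z_{U'}\|N(\mathbf z).$$
Since $\|\boldsymbol\xi\|\le\sqrt6$, we get $|\langle\boldsymbol\xi,\mathbf z_U\rangle|\le N(\mathbf z)/2$ on $\ker D$. By the Hahn–Banach theorem, $\boldsymbol\xi$ extends to a vector orthogonal to $\ker D$ that obeys the required bounds outside $U$. This vector lies in the range of $D^\top$. □

A *configuration* consists of the following objects.

- A part $\nu$. The other part is called $\mu$.
- Sets $S_1,S_2$ of $s_1,s_2$ groups in parts $1,2$, and unit vectors $\mathbf e_{(g)}$ for $g\in S:=S_1\cup S_2$.
- Distinct groups $g_1,g_2\notin S$ in part $\nu$, with unit vectors $\mathbf u_1,\mathbf u_2$.
- For *type II* only, a group $g_0\notin S$ in part $\mu$, with a unit vector $\mathbf u_0$. Otherwise the configuration has *type I*.

Put $\mathbf a_i=D_{(g_i)}\mathbf u_i$, with $\mathbf a_0=\mathbf 0$ in type I. Let $\mathbf e_\iota$ collect the $\mathbf e_{(g)}$ with $g\in S_\iota$, padded by zeros when necessary. Part $\nu$ is called *soft*. Part $\mu$ is *hard* in type I and *soft* in type II.

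For a hard part $\iota$, let $\Pi_\iota=I$. For a soft part, let $\Pi_\iota$ be block diagonal with blocks
$$\mathbf e_{(g)}\mathbf e_{(g)}^\top+\frac{\kappa_\iota-1}{\kappa_\iota+1}\big(I-\mathbf e_{(g)}\mathbf e_{(g)}^\top\big),\qquad g\in S_\iota .$$
Then $0\preceq\Pi_\iota\preceq I$, and $\Pi_\iota$ does not depend on the signs of the $\mathbf e_{(g)}$.

For $\boldsymbol\zeta$ indexed by $S$, consider the half step
$$\boldsymbol\zeta_{S_\iota}\leftarrow\Pi_\iota\big(\boldsymbol\zeta_{S_\iota}-t_\iota D_{S_\iota}^\top D_S\boldsymbol\zeta\big)+\omega\,\mathbf e_\iota.\tag{3.1}$$
Apply it first to part $\nu$ with a free scalar $\omega$. Then apply it to part $\mu$ with the scalar $t_\mu\mathbf a_0^\top D_S\boldsymbol\zeta$, evaluated at the current $\boldsymbol\zeta$. The composition has the form $\boldsymbol\zeta\mapsto L\boldsymbol\zeta+\omega\mathbf b$. For $i=1,2$, define
$$\mathbf q_i=t_\nu D_S^\top\mathbf a_i,\qquad H_i(w)=w\,\mathbf q_i^\top(I-wL)^{-1}\mathbf b,\qquad\chi_i=1-H_i,$$
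and let $\Delta(w)=\chi_1(w)\chi_2(-w)+\chi_1(-w)\chi_2(w)$.

The mechanism of the next lemma is Feigin's period doubling at a border collision [5]. We prove the form that we need.

**Lemma 3.2** *Suppose $\delta_5\le1/6$ and that, for some configuration,*

(i) *$I-wL$ is invertible for $|w|\le1$;*

(ii) *$\Delta(w)\ne0$ for $|w|\le1$, $\chi_1(-1)<0$, and $\chi_2(\pm1)>0$.*

*Then Algorithm 1 cycles robustly on $D$.*

*Proof* **The fixed point.** Put $\bar\tau_\iota=t_\iota/\sqrt{s_\iota}$, and let $U$ consist of $S$ and the $g_i$. Lemma 3.1 gives $\mathbf r$ such that, in part $\iota$,
$$t_\iota D_{(g)}^\top\mathbf r=\begin{cases}\bar\tau_\iota\mathbf e_{(g)},&g\in S_\iota,\ \iota\text{ soft},\\ \mathbf 0,&g\in S_\iota,\ \iota\text{ hard},\\ \bar\tau_\iota\mathbf u_i,&g=g_i,\end{cases}$$
and $\|t_\iota D_{(g)}^\top\mathbf r\|\le\bar\tau_\iota/2$ otherwise. Let $\bar{\mathbf z}$ equal $\beta_\iota\mathbf e_{(g)}$ on $S_\iota$ and vanish outside $S$. Here $\beta_\iota=(\kappa_\iota-1)\bar\tau_\iota/2$ for a soft part and $\beta_\iota=\kappa_\iota\bar\tau_\iota$ for a hard part. Set $\bar{\mathbf c}=D\bar{\mathbf z}+\mathbf r$.

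Near $(\bar{\mathbf z},\bar{\mathbf c})$, the update of part $\iota$ sets every group outside $S_\iota$ to zero. In a hard part, it uses the hard branch on $S_\iota$. In a soft part, it uses the soft branch, and the threshold is the largest norm among the groups $g_i$ of that part. Both half steps are therefore continuous there, and both fix $\bar{\mathbf z}$ when $\mathbf c=\bar{\mathbf c}$.

**Linearization.** Consider points supported on $S$, write $\boldsymbol\zeta=(\mathbf z-\bar{\mathbf z})_S$, and begin each sweep with part $\nu$. Let $\Psi_i$ be the sweep in which group $g_i$ is made to set the threshold of part $\nu$. It is smooth near $(\mathbf 0,\bar{\mathbf c})$.

Since $D_U$ has full column rank, there is $\mathbf c'$ with $t_\nu D_{(g_1)}^\top\mathbf c'=-\mathbf u_1$ and $D_{(g)}^\top\mathbf c'=\mathbf 0$ on the rest of $U$. For $\mathbf c=\bar{\mathbf c}+\epsilon\mathbf c'$, the norms of $g_1$ and $g_2$ in the gradient step are, to first order,
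$$\bar\tau_\nu-(\mathbf q_1^\top\boldsymbol\zeta+\epsilon)\qquad\text{and}\qquad\bar\tau_\nu-\mathbf q_2^\top\boldsymbol\zeta.\tag{3.2}$$
The soft branch has derivative $\Pi_\iota$ in $\mathbf v$ and $-\mathbf e_\iota$ in $\tau$. So, to first order, $\Psi_1=L_1\boldsymbol\zeta+\epsilon\mathbf b$ and $\Psi_2=L_2\boldsymbol\zeta$, where $L_i=L+\mathbf b\mathbf q_i^\top$.

For $|w|\le1$, consider the linear system
$$\begin{aligned}\boldsymbol\zeta^2&=w(L\boldsymbol\zeta^1+\omega_1\mathbf b),&\omega_1&=\mathbf q_1^\top\boldsymbol\zeta^1+\epsilon,\\ \boldsymbol\zeta^1&=w(L\boldsymbol\zeta^2+\omega_2\mathbf b),&\omega_2&=\mathbf q_2^\top\boldsymbol\zeta^2.\end{aligned}\tag{3.3}$$
Put $\omega_\pm=(\omega_1\pm\omega_2)/2$. Adding and subtracting the left equations gives
$$\omega_1-\mathbf q_i^\top\boldsymbol\zeta^1=\chi_i(w)\omega_++\chi_i(-w)\omega_-,\qquad\omega_2-\mathbf q_i^\top\boldsymbol\zeta^2=\chi_i(w)\omega_+-\chi_i(-w)\omega_-.$$
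Thus (3.3) has a unique solution, with $\omega_+=\epsilon\chi_2(-w)/\Delta(w)$ and $\omega_-=\epsilon\chi_2(w)/\Delta(w)$. An eigenvector of $L_2L_1$ with eigenvalue $w^{-2}$ would give a nonzero solution for $\epsilon=0$. Hence $L_2L_1$ has spectral radius less than one.

**The cycle.** By the implicit function theorem, the equations $\boldsymbol\zeta^2=\Psi_1(\boldsymbol\zeta^1)$, $\boldsymbol\zeta^1=\Psi_2(\boldsymbol\zeta^2)$ have a solution depending smoothly on $\mathbf c$. For $\mathbf c=\bar{\mathbf c}+\epsilon\mathbf c'$, it agrees up to $O(\epsilon^2)$ with the solution of (3.3) at $w=1$, where this one constant may depend on the instance. The latter solution satisfies
$$\omega_1-\mathbf q_2^\top\boldsymbol\zeta^1=\frac{2\epsilon\chi_2(1)\chi_2(-1)}{\Delta(1)},\qquad\omega_2-\mathbf q_1^\top\boldsymbol\zeta^2-\epsilon=-\frac{2\epsilon\chi_1(-1)\chi_2(1)}{\Delta(1)}.$$
As $\Delta(0)=2$, we have $\Delta(1)>0$, so both expressions are negative for $\epsilon<0$.

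Fix a small $\epsilon<0$. By (3.2), $g_1$ is strictly the larger group at $\boldsymbol\zeta^1$, and $g_2$ is strictly the larger at $\boldsymbol\zeta^2$. The two points are therefore distinct and form an attracting cycle of the true sweep. These properties persist for nearby $\mathbf c$.

Finally, the half steps are continuous, and nearby points of $\mathbb R^{n+m}$ are supported on $S$ after one sweep. So the corresponding two-cycle of Algorithm 1 attracts a full neighbourhood, whether $\nu=1$ or $\nu=2$. □

**Corollary 3.3** *There is a constant $\epsilon_0>0$ such that condition* (ii) *holds whenever $(H_1,H_2)$ is uniformly within $\epsilon_0$, on $|w|\le1$, of one of the pairs*
$$\Big(\frac{-2w}{1-\rho_\nu w},\ 0\Big),\qquad\Big(\frac{-\Gamma_1w}{P(w)},\ \frac{-\Gamma_2w}{P(w)}\Big).\tag{3.4}$$
*Here $P(w)=(1-\rho_1w)(1-\rho_2w)$, $\Gamma_2=\rho_1+\rho_2$ and $\Gamma_1=\Gamma_2+2$.*

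*Proof* Condition (ii) is open, so it suffices to check the two pairs. For the first, $\chi_2=1$ and
$$\chi_1(-1)=\frac{\rho_\nu-1}{\rho_\nu+1},\qquad\Delta(w)=\frac{2\big(1+\rho_\nu(2-\rho_\nu)w^2\big)}{1-\rho_\nu^2w^2}.$$
For the second, $\chi_2(w)=(1+\rho_1\rho_2w^2)/P(w)$ and
$$\chi_1(-1)=\frac{\rho_1\rho_2-1}{P(-1)},\qquad\Delta(w)=\frac{2(1+\rho_1\rho_2w^2)^2}{P(w)P(-w)}.$$
Both $\rho_\nu(2-\rho_\nu)$ and $\rho_1\rho_2$ lie in $(0,1)$. □

We next record how to compute $H_i$. Let $G_{\iota\iota'}=D_{S_\iota}^\top D_{S_{\iota'}}$, order the parts as $(\nu,\mu)$, and set
$$Z(w)=\begin{pmatrix}I-w\Pi_\nu(I-t_\nu G_{\nu\nu})&wt_\nu\Pi_\nu G_{\nu\mu}\\ t_\mu\Pi_\mu G_{\mu\nu}&I-w\Pi_\mu(I-t_\mu G_{\mu\mu})\end{pmatrix}^{-1},\qquad\boldsymbol\psi(w)=t_\mu\begin{pmatrix}D_{S_\nu}^\top\mathbf a_0\\ wD_{S_\mu}^\top\mathbf a_0\end{pmatrix}.$$
If $\|D_S^\top D_S-I\|\le\delta$ with $\delta$ small, then on $|w|\le R$ the function $Z$ is analytic and
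$$Z=Z_0+O(\delta),\qquad Z_0:=\operatorname{diag}\big((I-w\rho_\iota\Pi_\iota)^{-1}\big)=O(1),\qquad Z_0\mathbf e_\iota=\frac{\mathbf e_\iota}{1-\rho_\iota w}.\tag{3.5}$$
By (3.1), the equation $X=wLX+\omega\mathbf b$ is equivalent to $X=Z\big(\omega\mathbf e_\nu+(\boldsymbol\psi^\top X)\mathbf e_\mu\big)$. Hence $I-wL$ is invertible whenever $\boldsymbol\psi^\top Z\mathbf e_\mu\ne1$, and then
$$H_i=t_\nu w\,\mathbf a_i^\top D_SZ(\mathbf e_\nu+\Omega\,\mathbf e_\mu),\qquad\Omega=\frac{\boldsymbol\psi^\top Z\mathbf e_\nu}{1-\boldsymbol\psi^\top Z\mathbf e_\mu}.\tag{3.6}$$

## 4 Lower bounds on the number of measurements

### 4.1 Arbitrary restricted isometry designs

**Theorem 4.1** *There is a constant $K$ such that Algorithm 1 cycles robustly on every $D$ satisfying*
$$n,m\ge2p,\qquad\delta_K\le\frac1K,\qquad p\le\frac{s_1^2+ds_2^2}{K}.$$

*Proof* Put $\delta=1/K$. The implied constants in this proof do not depend on $K$. Each part $\iota$ has more than $Ks_\iota$ groups, since otherwise its $n_\iota>p$ columns would be independent. Choose $\nu$ with $p\le2d_\nu s_\nu^2/K$, and write $s,t,\rho$ for $s_\nu,t_\nu,\rho_\nu$.

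We construct a configuration of type I. Then $\boldsymbol\psi=\mathbf 0$, so condition (i) of Lemma 3.2 holds. Eliminating the $\mu$ component in (3.6) gives
$$H_i=tw\,\mathbf a_i^\top(I-E)D_{S_\nu}Z_{\nu\nu}\mathbf e_\nu,\tag{4.1}$$
where $E=D_{S_\mu}QD_{S_\mu}^\top$ and $Q=t_\mu\big(I-w(I-t_\mu G_{\mu\mu})\big)^{-1}$. On $|w|\le R$ we have $Q=Q^\top$ and $Q=O(1)$.

**Step 1: choice of $S_\mu$.** Let $\Theta=\|D_\nu^\top D_\nu\|_F^2$. Take disjoint sets $U_1,\dots,U_K$ of $s_\mu$ groups in part $\mu$, and put $Y_l=D_\nu^\top D_{U_l}D_{U_l}^\top D_\nu\succeq0$. Then $\sum_lY_l\preceq2D_\nu^\top D_\nu$, so
$$\sum_l\|Y_l\|_F^2\le\Big\|\sum_lY_l\Big\|_F^2\le4\Theta.$$
Let $S_\mu$ be a set $U_l$ with $\|Y_l\|_F^2\le4\Theta/K$. Hölder's inequality for Schatten norms gives $\|V^\top QV\|_F\le\|Q\|\,\|V^\top V\|_F$ for real $V$. Therefore
$$\|D_\nu^\top ED_\nu\|_F^2=O(\Theta/K)\quad\text{on }|w|\le R.\tag{4.2}$$

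**Step 2: choice of $\mathbf a_1$ and $S_\nu$.** The matrix $D_\nu^\top D_\nu$ has rank at most $p$ and trace at least $(1-\delta)n_\nu$. As in the Welch bound,
$$\Theta\ge(1-\delta)^2n_\nu^2/p\ge2(1-\delta)^2n_\nu.\tag{4.3}$$

For each column $\mathbf a$ of $D_\nu$, sort the groups of part $\nu$ not containing $\mathbf a$ by decreasing $\|D_{(g)}^\top\mathbf a\|$. Cut them into consecutive *windows* of $s$ groups and a remainder of fewer than $s$ groups. Define the *mass* of a pair $(\mathbf a,W)$ as $\|D_W^\top\mathbf a\|^2$. The total mass over all columns and groups is $\Theta$. Call a window *flat* if
$$\|D_W^\top\mathbf a\|^2>\frac2t\max_{g\in W}\|D_{(g)}^\top\mathbf a\|.$$

For each $\mathbf a$, its own group and the remainder together have mass at most $(1+\delta)^2$. The largest group norm in the first window is at most $\delta$. In any later window, it is at most the mean norm in the preceding one. Also, $\sum_{\mathbf a,g}\|D_{(g)}^\top\mathbf a\|\le n_\nu\sqrt{\Theta/d_\nu}$ by Cauchy–Schwarz. By (4.3), the mass outside flat windows is thus at most
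$$(1+\delta)^2n_\nu+\frac2t\Big(\delta n_\nu+\frac{n_\nu\sqrt\Theta}{s\sqrt{d_\nu}}\Big)\le\Big(\frac12+O(K^{-1/2})\Big)\Theta.$$

For large $K$, the flat windows carry mass at least $\Theta/4$. By (4.2), the sum of $\|D_W^\top E\mathbf a\|_\circ^2$ over all columns and their windows is $O(\Theta/K)$. Hence some flat pair, which we take as $(\mathbf a_1,S_\nu)$, satisfies
$$\|D_{S_\nu}^\top E\mathbf a_1\|_\circ=O(K^{-1/2})\|\mathbf h\|,\qquad\mathbf h:=D_{S_\nu}^\top\mathbf a_1.\tag{4.4}$$

**Step 3: choice of $\mathbf e_\nu$.** Put $\bar{\mathbf e}=-2\mathbf h/(t\|\mathbf h\|^2)$. Flatness gives $\|\bar{\mathbf e}\|_\infty<1$. For each $g\in S_\nu$, fix a line through the origin containing $\mathbf h_{(g)}$. Independently choose one of its two unit vectors as $\mathbf e_{(g)}$, with mean $\bar{\mathbf e}_{(g)}$. The vectors $\mathbf e_{(g)}$ in the hard part are arbitrary.

The matrices $\Pi_\nu$ and $Z$ do not depend on these random choices, and $\Pi_\nu\mathbf h=\mathbf h$. Since $\|\mathbf h\|\,\|\bar{\mathbf e}\|=2/t$, equations (3.5), (4.1) and (4.4) yield
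$$\Big\|\mathbb EH_1+\frac{2w}{1-\rho w}\Big\|_\circ=O(K^{-1/2}).$$
The row vector multiplying $\mathbf e_\nu$ in (4.1) has norm $O(\delta)$. By independence, $\mathbb E\|H_1-\mathbb EH_1\|_\circ^2=O(\delta^2)$. Fix an outcome with $\|H_1-\mathbb EH_1\|_\circ=O(\delta)$.

**Step 4: choice of $\mathbf a_2$.** Form a matrix $D'$ by taking one column from each of $s$ groups of part $\nu$ outside $S_\nu\cup\{g_1\}$. On $|w|\le R$,
$$\|D'^\top(I-E)D_{S_\nu}Z_{\nu\nu}\mathbf e_\nu\|=O(\delta\sqrt s).$$
So one of these columns, taken as $\mathbf a_2$, gives $\|H_2\|_\circ=O(\delta)$.

By (2.1), $(H_1,H_2)$ is within $O(K^{-1/2})$ of the first pair in (3.4). For large $K$, Corollary 3.3 and Lemma 3.2 apply. □

**Remark 4.2** (1) The proof also works when part $\mu$ is absent, with $E=0$. It then uses only the soft branch. So for step sizes in $(0,1)$, the same quadratic bound holds for the adaptive soft and SCAD algorithms of [11].

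(2) The step size condition in [13, Assumption 5.1] does not prevent the cycles. For large Gaussian designs with $n=m=2p$, Lemma 2.4 gives $\|A\|,\|B\|<3$ with high probability, so $t_1=t_2=1/10$ is admissible. With fixed penalty parameters, the descent inequality [13, (5.10)] would exclude all cycles.

### 4.2 Gaussian designs

We now use a configuration of type II, in which the variables of each part move the threshold of the other.

**Theorem 4.3** *There are constants $C_1,c_1>0$ with the following property. If $D$ is Gaussian, $n,m\ge2p$ and*
$$C_1\big(s_1\log n+s_2(d+\log J)\big)\le p\le c_1M,$$
*then Algorithm 1 cycles robustly on $D$ with probability at least $0.99$.*

*Proof* Let $K$ be as in Theorem 4.1. Let $\delta\le1/K$ be a small constant to be fixed at the end; implied constants do not depend on it. For large $C_1$, we have $ds_2/p\le\delta^2$. Lemma 2.4 and a union bound also give $\delta_K\le\delta$ with probability at least $0.999$.

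By Theorem 4.1, we may assume $s_1^2+ds_2^2<Kp$. For $c_1\le1/(2K)$, it follows that
$$p\le2c_1ds_2\sqrt{s_1},\qquad s_1^2+ds_2^2\le ds_2\sqrt{s_1}.\tag{4.5}$$
The second inequality implies $s_1\le ds_2$. Since its left side is at least $2s_1s_2\sqrt d$, it also implies $d\ge4$.

Take $\nu=2$ and $\mu=1$. Fix $S_1,S_2,g_0,g_1,g_2$ independently of $D$, and let $\mathbf a_0$ be column $g_0$ of $A$.

If a group $g$ of size $d_\iota$ is independent of a nonzero real vector $\mathbf v$, then $p\|D_{(g)}^\top\mathbf v\|^2/\|\mathbf v\|^2$ is chi-squared with $d_\iota$ degrees of freedom. The identity $\mathbb E\|D_{(g)}^\top\mathbf v\|^2=d_\iota\|\mathbf v\|^2/p$ holds for complex $\mathbf v$ too. The upper bounds below follow from Markov's inequality. The lower bounds use that such a chi-squared variable is below $\varepsilon d_\iota$ with probability tending to zero as $\varepsilon\to0$, uniformly in $d_\iota$. We choose the implied constants so that each bound adds at most $10^{-4}$ to the failure probability.

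**The threshold of part 1.** Set
$$\mathbf e_{(g)}=\frac{D_{(g)}^\top\mathbf a_0}{\|D_{(g)}^\top\mathbf a_0\|}\quad(g\in S_2),\qquad\sigma=\sum_{g\in S_2}\|D_{(g)}^\top\mathbf a_0\|.$$
Condition on $\mathbf a_0$, whose norm is close to one. Since $s_1\le ds_2$, we get $\|D_S^\top\mathbf a_0\|\lesssim\sqrt{ds_2/p}$. By Markov's inequality for the number of small terms, at least half of the terms of $\sigma$ are $\gtrsim\sqrt{d/p}$. Thus
$$s_2\sqrt{d/p}\lesssim\sigma\le\sqrt{s_2}\,\|D_S^\top\mathbf a_0\|\lesssim s_2\sqrt{d/p}\lesssim1.\tag{4.6}$$

Since $\Pi_1=I$, the matrix $Z$ does not depend on $\mathbf e_1$. Averaging over uniform signs, choose $\mathbf e_1$ as a function of $(D_S,\mathbf a_0)$ so that $\|\boldsymbol\psi^\top Z\mathbf e_1\|_\circ=O(\delta)$. By (2.1), condition (i) of Lemma 3.2 holds. From (3.5), (3.6) and (4.6),
$$\Omega=t_1\sigma\Big(\frac1{1-\rho_2w}+O(\delta)\Big),\qquad|w|\le1.\tag{4.7}$$

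**The threshold of part 2.** Condition on $(D_S,\mathbf a_0)$ satisfying the bounds above and $\|D_S^\top D_S-I\|\le\delta$. The matrices $D_{(g_1)},D_{(g_2)}$ remain Gaussian. Put
$$\mathbf f_i=D_{(g_i)}^\top D_S\mathbf e_1,\qquad V_i=D_{(g_i)}^\top D_S(Z-Z_0)\mathbf e_1,\qquad W_i=D_{(g_i)}^\top D_SZ\mathbf e_2.$$
Then
$$\|\mathbf f_i\|\gtrsim\sqrt{ds_1/p},\qquad\|V_i\|_\circ\lesssim\delta\sqrt{ds_1/p},\qquad\|W_i\|_\circ\lesssim\sqrt{ds_2/p}\le\delta.$$

Let $\bar{\mathbf u}_i=-\Gamma_i\mathbf f_i/(t_1t_2\sigma\|\mathbf f_i\|^2)$. By (4.5) and (4.6),
$$\|\bar{\mathbf u}_i\|\lesssim\frac p{ds_2\sqrt{s_1}}\le2c_1,$$
so $\|\bar{\mathbf u}_i\|\le1$ for small $c_1$. Also $\sigma\|\bar{\mathbf u}_i^\top V_i\|_\circ=O(\delta)$.

Averaging over the unit sphere of $\mathbf f_i^\perp$ gives a unit vector $\mathbf u_i'\perp\mathbf f_i$ with
$$\|\mathbf u_i'^\top V_i\|_\circ^2\le\frac{\|V_i\|_\circ^2}{d-1}=O(\delta^2).$$
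Take $\mathbf u_i=\bar{\mathbf u}_i+\sqrt{1-\|\bar{\mathbf u}_i\|^2}\,\mathbf u_i'$. This unit vector satisfies $t_1t_2\sigma\,\mathbf u_i^\top\mathbf f_i=-\Gamma_i$ and $\sigma\|\mathbf u_i^\top V_i\|_\circ=O(\delta)$. By (2.1), (3.6) and (4.7), on $|w|\le1$,
$$H_i=t_2w\Big[\mathbf u_i^\top W_i+\Omega\Big(\frac{\mathbf u_i^\top\mathbf f_i}{1-\rho_1w}+\mathbf u_i^\top V_i\Big)\Big]=-\frac{\Gamma_iw}{P(w)}+O(\delta).$$
For small $\delta$, Corollary 3.3 and Lemma 3.2 apply. □

## 5 Convergence analysis of Algorithm 1

In this section, we show that the lower bounds are nearly attained. The maps $T_\nu$ are discontinuous, so a direct contraction argument is not available. We work instead with the asymptotic oscillation
$$\operatorname{osc}(\mathbf x):=\lim_{k_0\to\infty}\ \sup_{k,l\ge k_0}\|\mathbf x^k-\mathbf x^l\|_\infty.$$

**Lemma 5.1** *Let $\{\mathbf b^k\}$ be bounded and $\mathbf x^{k+1}\in T_\nu(\rho_\nu\mathbf x^k+\mathbf b^k)$. Then $\operatorname{osc}(\mathbf x)\le C_0\operatorname{osc}(\mathbf b)$ for a constant $C_0$.*

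*Proof* We drop the index $\nu$. Fix $\eta_0>\operatorname{osc}(\mathbf b)$ and a vector $\bar{\mathbf b}$ with $\|\mathbf b^k-\bar{\mathbf b}\|_\infty\le\eta_0$ for large $k$. All statements below concern large $k$. Write
$$r_g^k=\|\mathbf x_{(g)}^k\|,\qquad v_g^k=\|\rho\mathbf x_{(g)}^k+\mathbf b_{(g)}^k\|,\qquad b_g=\|\bar{\mathbf b}_{(g)}\|.$$

The map $T$ multiplies each group by a number in $[0,1]$. So the distance $\ell_k$ from $\mathbf x_{(g)}^k$ to the ray $\mathbb R_+\bar{\mathbf b}_{(g)}$ satisfies $\ell_{k+1}\le\rho\ell_k+\eta_0$, and is eventually $O(\eta_0)$. Consequently, with $\eta$ a constant multiple of $\eta_0$,
$$|v_g^k-\rho r_g^k-b_g|\le\eta.\tag{5.1}$$
It suffices to show that every sequence $\{r_g^k\}$ has oscillation $O(\eta)$.

Let $\tau^k$ be the threshold at step $k$, and let $\tau=\liminf\tau^k$. Let $U$ consist of the groups for which $r_g^k>0$ eventually, together with those for which $b_g>\tau+\eta$. When $\tau^k$ is close enough to $\tau$, every $g\in U$ has $v_g^k>\tau^k$. Hence $|U|\le s$, and for all $k$,
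$$\tau^k\le\max_{g\notin U}v_g^k.\tag{5.2}$$

*Case 1: $\tau>C'\eta$, where $C'$ is a large constant.* The implied constants in this case do not depend on $C'$. Eventually $\tau^k\ge\tau-\eta$. Let $g\notin U$. If $r_g^k\le3\eta/(1-\rho)$, then
$$v_g^k\le\tau+2\eta+\frac{3\rho\eta}{1-\rho}<\kappa\tau^k.$$
The soft branch is then used, and $r_g^{k+1}\le3\eta/(1-\rho)$. Since $r_g^k=0$ infinitely often, this bound holds eventually. By (5.2), $\tau^k=\tau+O(\eta)$.

Now let $g$ be any group. By (5.1), a hard step followed by a soft step implies
$$\rho\kappa\tau+b_g\le\kappa\tau+O(\eta),$$
while a soft step followed by a hard step implies
$$\rho(\kappa-1)\tau+b_g\ge\kappa\tau-O(\eta).$$
Together these give $\rho\tau=O(\eta)$, which is false for large $C'$. So each group eventually stays on one branch, and either
$$r_g^{k+1}=\rho r_g^k+b_g+O(\eta)\qquad\text{or}\qquad r_g^{k+1}=(\rho r_g^k+b_g-\tau)_++O(\eta).$$
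Both recursions are $\rho$-contractions with errors $O(\eta)$, so the oscillation is $O(\eta)$.

*Case 2: $\tau\le C'\eta$.* Since $r_g^{k+1}\le v_g^k$, inequality (5.1) gives $\limsup v_g^k\le(b_g+\eta)/(1-\rho)$. For $g\notin U$ this is $O(\eta)$, so $\tau^k=O(\eta)$ by (5.2). As $|r_g^{k+1}-v_g^k|\le\tau^k$, every group obeys the first recursion above.

Letting $\eta_0\downarrow\operatorname{osc}(\mathbf b)$ proves the lemma. □

For $\nu,\mu\in\{1,2\}$, let $\gamma_{\nu\mu}$ be the maximum of $\|[(D^\top D-I)\mathbf z]_{(g)}\|$ over groups $g$ in part $\nu$ and vectors $\mathbf z$ supported on at most $s_\mu$ groups of part $\mu$ with $\|\mathbf z\|_\infty\le1$. These numbers are two-part versions of Tropp's cumulative coherence [9].

**Theorem 5.2** *There is a constant $c_0>0$ such that, if*
$$\max\{\gamma_{11},\ \gamma_{22},\ \sqrt{\gamma_{12}\gamma_{21}}\}<c_0,$$
*then the whole sequence of Algorithm 1 converges for every $\mathbf c$ and every initial point. If both limiting thresholds are positive, the limit is a critical point of (1.1) with the limiting parameters.*

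*Proof* By the hypothesis, there are weights $\pi_1,\pi_2>0$ with $\gamma_{\nu\mu}\pi_\mu\le c_0\pi_\nu$ for all $\nu,\mu$. Write $\mathbf z_\nu$ for part $\nu$ of $\mathbf z$. Its update has the form in Lemma 5.1, with
$$\mathbf b_\nu^k=t_\nu D_\nu^\top\mathbf c-t_\nu\big[(D^\top D-I)\tilde{\mathbf z}^k\big]_\nu,$$
where $\tilde{\mathbf z}^k$ is the point just before that half step. For $k\ge1$, this point has at most $s_\mu$ nonzero groups in each part $\mu$.

In the norm $\|\mathbf z\|_\pi=\max_\nu\|\mathbf z_\nu\|_\infty/\pi_\nu$, we obtain
$$\frac{\|\mathbf z_\nu^{k+1}\|_\infty}{\pi_\nu}\le(\rho_\nu+2c_0t_\nu)\|\tilde{\mathbf z}^k\|_\pi+\frac{\|D_\nu^\top\mathbf c\|_\infty}{\pi_\nu}.$$
Thus the sequence is bounded if $c_0<1/2$.

Let $o=\max_\nu\operatorname{osc}(\mathbf z_\nu)/\pi_\nu$. Differences of iterates have at most $2s_\mu$ nonzero groups in part $\mu$, so $\operatorname{osc}(\mathbf b_\nu)\le4c_0\pi_\nu o$. Lemma 5.1 gives $o\le4C_0c_0\,o$. For small $c_0$, this forces $o=0$, and the sequence is Cauchy.

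The gradient steps and the thresholds then converge too. If both limiting thresholds are positive, we pass to the limit in the inequalities defining the proximal steps. Each part of the limit solves its own proximal subproblem, and the optimality conditions of these subproblems give criticality. □

**Corollary 5.3** *There is a constant $C_2$ such that, in each of the following cases, with probability at least $0.99$, Algorithm 1 converges for all data and all initial points.*

(i) *$D$ is Gaussian and $p\ge C_2M\log(n+m)$.*

(ii) *$D=\operatorname{diag}(A',B')$, where $A'$ and $B'$ are Gaussian with $\lfloor p/2\rfloor$ and $\lceil p/2\rceil$ rows, and $p\ge C_2(s_1^2+ds_2^2)\log(n+m)$.*

*In both cases the same event may be taken to include $\delta_K\le1/K$.*

*Proof* (i) Put $\Lambda=\log(n+m)$. We have $\gamma_{\nu\mu}\le\sqrt{s_\mu}\max_U\|D_U^\top D_U-I\|$, where $U$ consists of $s_\mu$ groups of part $\mu$ and one group of part $\nu$. There are at most $(n+m)^{s_\mu+1}$ such sets. By Lemma 2.4 and a union bound, with probability at least $0.999$,
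$$\gamma_{\nu\mu}^2\lesssim s_\mu(d_\mu s_\mu+d_\nu)\Lambda/p\quad\text{for all }\nu,\mu.$$
Hence $\gamma_{\nu\nu}^2\lesssim d_\nu s_\nu^2\Lambda/p$ and
$$\gamma_{12}\gamma_{21}\lesssim\big(s_1s_2\sqrt d+ds_2\sqrt{s_1}\big)\Lambda/p\le M\Lambda/p.$$
Theorem 5.2 applies for large $C_2$.

(ii) The bounds on $\gamma_{11}$ and $\gamma_{22}$ are the same, and $\gamma_{12}=\gamma_{21}=0$.

In both cases, the bound on $\delta_K$ follows from Lemma 2.4 and one more union bound. □

**Remark 5.4** The two bounds can differ by a power of the sparsity. Let $s_2=1$ and $d=s_1^2$, and let $n,m\ge2p$ be polynomial in $s_1$. A block diagonal design gives convergence for all data with $O(s_1^2\log s_1)$ measurements. A Gaussian design in the restricted isometry regime needs at least a constant multiple of $s_1^{5/2}$.

## 6 Conclusion

We studied whether whole sequence convergence of the APG algorithm survives retuning of the Capped-$\ell_1$ parameters. For fixed step sizes in $(0,1)$ and $n,m\ge2p$, convergence for all data and initial points requires on the order of $s_1^2+ds_2^2$ measurements on every design with a sufficiently small restricted isometry constant. Gaussian designs in this regime require the further term $ds_2\sqrt{s_1}$. Both bounds are sharp up to a logarithmic factor. The exact logarithmic factor, and the behaviour from the initial point $\mathbf 0$ under random noise, remain open.

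## References

1. Blumensath, T., Davies, M.E.: Iterative hard thresholding for compressed sensing. Applied and Computational Harmonic Analysis, 2009, 27(3): 265-274.
2. Bolte, J., Sabach, S., Teboulle, M.: Proximal alternating linearized minimization for nonconvex and nonsmooth problems. Mathematical Programming, 2014, 146(1-2): 459-494.
3. Candès, E.J., Tao, T.: Decoding by linear programming. IEEE Transactions on Information Theory, 2005, 51(12): 4203-4215.
4. Chen, Z., Li, J., Tian, K., Zhu, Y.: Separating oblivious and adaptive models of variable selection. arXiv:2602.16568, 2026.
5. di Bernardo, M., Feigin, M.I., Hogan, S.J., Homer, M.E.: Local analysis of C-bifurcations in $n$-dimensional piecewise-smooth dynamical systems. Chaos, Solitons & Fractals, 1999, 10(11): 1881-1908.
6. Foucart, S., Rauhut, H.: A Mathematical Introduction to Compressive Sensing. Birkhäuser, 2013.
7. Liu, H., Barber, R.F.: Between hard and soft thresholding: optimal iterative thresholding algorithms. arXiv:1804.08841, 2018.
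8. Maleki, A.: Coherence analysis of iterative thresholding algorithms. arXiv:0904.1193, 2009.
9. Tropp, J.A.: Greed is good: algorithmic results for sparse approximation. IEEE Transactions on Information Theory, 2004, 50(10): 2231-2242.
10. Vershynin, R.: Introduction to the non-asymptotic analysis of random matrices. arXiv:1011.3027, 2010.
11. Wang, Y., Zeng, J., Peng, Z., Chang, X., Xu, Z.: Linear convergence of adaptively iterative thresholding algorithms for compressed sensing. arXiv:1408.6890, 2014.
12. Welch, L.R.: Lower bounds on the maximum cross correlation of signals. IEEE Transactions on Information Theory, 1974, 20(3): 397-399.
13. Wu, Q., Peng, D., Zhang, X.: Continuous exact relaxation and alternating proximal gradient algorithm for partial sparse and partial group sparse optimization problems. Manuscript.
14. Zeng, J., Lin, S., Xu, Z.: Sparse solution of underdetermined linear equations via adaptively iterative thresholding. arXiv:1310.3954, 2013.
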